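# Learning Hypertrees From Shortest Path Queries, One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of identifying a hidden hypertree from shortest path (SP) queries, each of which reveals the distance between two vertices. Fallat, Maliuk, Mojallal, and Zilles showed that $O(nd)$ adaptive SP queries suffice for binary hypertrees with $n$ vertices and unknown diameter $d\ge 3$. We give a short, self-contained proof. After a root is chosen, the distances from one vertex reveal both an edge and the set of vertices below that edge. Repeating this step learns any hypertree of diameter $d\geq 3$ and maximum edge degree $\Delta$ with at most $(\Delta d+2)n$ queries. The same tools recover their bound for uniform hypertrees, as well as the optimal offline bound obtained in later work.

**Keywords:** Hypergraph, Hypertree, Shortest path query, Query complexity

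## 1. Introduction

Hypergraphs describe interactions among groups of objects, and hypertrees do so when the groups are linked in a tree-like way. Sometimes the groups are hidden, while distances between objects can be measured. This leads to a learning problem in which an algorithm is given the $n$ vertices and must find the $m$ edges by asking an oracle for few distances. Such requests are called shortest path (SP) queries.

For conventional trees, the problem originates in the reconstruction of evolutionary histories (Waterman et al., 1977; Hein, 1989). Its complexity on trees of maximum degree $\Delta$ is $O(n\Delta\log_\Delta n)$, and Bastide and Groenland (2025) attain this bound by working through the breadth-first layers of the target. Hypertrees pose an additional difficulty: edges and their intersections can be arbitrarily large, even when each edge meets only three others.

Fallat et al. (2024) initiated the study of this setting. Their main result on hypertrees (their Theorem 11) is that binary hypertrees of unknown diameter $d\ge3$ can be learned with $O(nd)$ queries. Their learner reconstructs a longest hyperpath, distinguishes two types of attached sub-hypertrees by a parity argument, determines how each type attaches, and recurses with new endpoints and diameters. The base case is a separate algorithm for hyperstars.

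Subsequently, Fallat et al. (2025, 2026) proved the optimal bound $O(n\Delta\log_\Delta m)$, where $\Delta$ is the maximum edge degree. This implies the earlier theorem, since $m\le 3^d$ for binary hypertrees. Their algorithm is designed to work online. It maintains a partial skeleton of the target, locates each new vertex by a separator argument, and then updates the skeleton.

We show that the $O(nd)$ theorem needs neither longest paths nor separators. Our learner fixes one root and repeats one step, which consists of querying a vertex against a known set and comparing the answers with two thresholds. The analysis is a double count. The complete proof is in Section 3 and uses only the definitions in Section 2.

Two further sections, neither needed for that proof, apply the same tools. Section 4 derives the bound of Fallat et al. (2024, Theorem 12) for uniform hypertrees, with its exact constants. Section 5 derives the offline bound $O(n\Delta\log_\Delta m)$.

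Several ingredients come from earlier work. Rooting at a farthest vertex, the notion of an edge thrust, and the uniform case of Lemma 2(a) appear in Fallat et al. (2024). Our tree $T$ is essentially the skeleton of Fallat et al. (2025). Locating a branching point from three distances is classical (Waterman et al., 1977; Hein, 1989), and learning a partition by comparing with representatives follows Reyzin and Srivastava (2007). What shortens the proof is that large edges and intersections disturb the classical distance formula by at most 1, while branching off earlier changes it by at least 2. A single threshold therefore handles every way in which edges can attach.

## 2. Preliminaries

A *hypergraph* $H=(V,E)$ has a set $V$ of $n$ vertices and a set $E$ of $m$ edges. Edges are subsets of $V$, and no edge contains another. For $u\neq v$, the *distance* $d(u,v)$ is the least length of a sequence of edges in which the first contains $u$, the last contains $v$, and consecutive edges intersect. We set $d(v,v)=0$. The *eccentricity* of $v$ is $\max_u d(v,u)$, and the *diameter* $d$ is the largest eccentricity. A vertex is *private* if it lies in exactly one edge. The *degree* of an edge is the number of other edges it meets, and $\Delta$ is the largest edge degree.

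We use the notion of hypertree of Fallat et al. (2024), later called an *orderly* hypertree. A *1-hypertree* is a hypergraph whose vertex–edge incidence graph is a tree. A *hypertree*, or $(\le n)$-hypertree, is obtained from a 1-hypertree by replacing each non-private vertex with a nonempty set of copies, all lying in the same edges as the original. It is a *$c$-hypertree* if each of these sets has size $c$, and *$r$-uniform* if every edge has size $r$. It is *binary* if $\Delta\le3$ and every vertex lies in at most three edges.

We call each set of copies a *cell*, and each private vertex forms a cell by itself. Joining every edge to the cells it contains gives back the incidence tree, which we denote by $T$. The nodes of $T$ are thus cells and edges, and the word "edge" always refers to an edge of $H$. Vertices in the same cell have distance at most 1. For vertices in different cells,

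$$d(u,v)=\text{the number of edges on the path in $T$ between the cells of $u$ and $v$.}\tag{1}$$

Indeed, these edges connect $u$ to $v$. Conversely, any sequence of edges connecting $u$ to $v$ gives a walk in $T$, which must visit every node of the path.

### 2.1. Learning From SP Queries

The learner is given $V$ and must output $E$. An SP query $(u,v)$ is answered with $d(u,v)$. All our learners are deterministic and adaptive, that is, a query may depend on earlier answers. None of them is given $d$, $\Delta$, or $m$.

## 3. Learning binary hypertrees

The learner first needs a private vertex to serve as a root.

**Lemma 1** *Let $z$ be any vertex of a hypertree of diameter at least 3. Then every vertex $w$ at maximum distance from $z$ is private.*

**Proof** We have $d(z,w)\ge2$, since otherwise the diameter would be at most 2. So $z$ and $w$ lie in different cells. Let $e$ be the last edge on the path in $T$ from the cell of $z$ to that of $w$. If $w$ belonged to a second edge $f$, then by (1) any vertex in the nonempty set $f\setminus e$ would have distance $d(z,w)+1$ from $z$, a contradiction. ■

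Root $T$ at such a cell $\{w\}$. Let $P(v)$ be the sequence of edges on the path from the root to the cell of $v$. Its length $\ell(v)=d(w,v)$ is the *level* of $v$.

Each edge $e$ consists of its parent cell in $T$ and a remainder $\hat e$, called its *thrust*. Thrusts are nonempty, because edges are not nested, and they partition $V\setminus\{w\}$. We say that $e$ has *level* $k$ if the vertices of $\hat e$ have level $k$. Those of its parent cell then have level $k-1$. The edge $e_1$ containing $w$ is the only edge of level 1. Every other edge $f$ has its parent cell in the thrust of exactly one edge $e$, and we call $f$ a *child* of $e$. An edge meets all its children, so it has at most $\Delta$ of them.

Finally, let
$$D(e)=\{v\in V : e\text{ occurs in }P(v)\}$$
be the set of vertices below $e$. It is the disjoint union of $\hat e$ and the sets $D(f)$ for the children $f$ of $e$.

The next lemma says that any one vertex of a thrust reveals both its edge and everything below that edge.

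**Lemma 2** *Let $f$ be an edge of level $k$ and let $x\in\hat f$. For every vertex $v$:*

*(a) $v\in f$ if and only if $\ell(v)\le k$ and $d(x,v)\le 1$;*

*(b) $v\in D(f)$ if and only if $d(x,v)\le \ell(v)-k+1$.*

**Proof** (a) The vertices of $f$ satisfy both conditions. Any other edge containing $x$ is a child of $f$, so its vertices outside $f$ have level $k+1$.

(b) Let $j$ be the number of edges common to $P(x)$ and $P(v)$. Then
$$d(x,v)=k+\ell(v)-2j+\varepsilon\qquad\text{for some }\varepsilon\in\{0,1\}.\tag{2}$$
If $x$ and $v$ share a cell, this holds because $j=k=\ell(v)$. Otherwise, the edges counted in (1) are those occurring in exactly one of $P(x)$ and $P(v)$, together with the lowest common ancestor of the two cells if that node is an edge.

If $v\in D(f)$, then $j=k$, and (2) gives $d(x,v)\le\ell(v)-k+1$. If not, then $j\le k-1$, and (2) gives $d(x,v)\ge\ell(v)-k+2$. ■

**Algorithm 1** *Query an arbitrary vertex $z$ against all others, and choose $w$ farthest from $z$. Query $w$ against all others to obtain the levels. Then call* Explore$(e_1,V\setminus\{w\})$*, where $e_1=\{v:\ell(v)\le1\}$.*

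*The procedure* Explore$(e,D(e))$ *outputs $e$, sets $R=D(e)\setminus e$, and repeats the following steps while $R\ne\emptyset$.*

1. *Choose $x\in R$ of smallest level, and query $x$ against all of $D(e)$.*
2. *Let $f$ be the edge whose thrust contains $x$. Obtain $f$ and $D(f)$ by applying the tests of Lemma 2, with $k=\ell(x)$, to the vertices of $D(e)$.*
3. *Call* Explore$(f,D(f))$*, and remove $D(f)$ from $R$.*

**Theorem 3** *Algorithm 1 learns any hypertree of diameter $d\ge3$ with at most $(\Delta d+2)n$ SP queries. In particular, $(3d+2)n\in O(nd)$ adaptive SP queries suffice for binary $(\le n)$-hypertrees with $n$ vertices and unknown diameter $d\geq 3$.*

**Proof** By Lemma 1, $w$ is private, so the first call to Explore has the correct arguments.

In a call with correct arguments, $R$ is always the union of the sets $D(f)$ over those children $f$ of $e$ that have not yet been found. This is true initially. Whenever it is true, a vertex $x\in R$ of smallest level lies in the thrust of such a child $f$. Both $f$ and $D(f)$ are subsets of $D(e)$, so Step 2 determines them correctly, and Step 3 preserves the claim. The loop therefore runs once for each child of $e$. By induction on the level, every edge is output exactly once.

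Finding $w$ and the levels takes $2n-3$ queries. Each vertex $v$ belongs to exactly $\ell(v)\le d$ of the sets $D(e)$, so the number of further queries is at most
$$\sum_{e\in E}\Delta\,|D(e)|=\Delta\sum_{v\in V}\ell(v)\le\Delta dn.\qquad ■$$

## 4. Learning uniform hypertrees

By Lemma 2(a), an edge can also be found by searching just two consecutive levels. This gives the second hypertree bound of Fallat et al. (2024). The algorithm below is theirs, with its last two phases merged. We treat level 2 separately, since level 1 contains $r-1$ vertices and not $r-c$.

**Theorem 4** *Fix $r>2c$ and put $q=r-c$. Any $r$-uniform $c$-hypertree of diameter $d\ge3$ can be learned with at most*
$$m\Big(\frac52q-2\Big)-d(q-2)+2c-3+\frac q2\sum_{s=1}^dk_s^2+q\sum_{s=2}^dk_sk_{s-1}$$
*adaptive SP queries. Here $k_1=1$ and, for $s\ge2$, $qk_s$ is the number of vertices at distance $s$ from a vertex $w$ of maximum eccentricity found by the learner. In particular, $O(n+r\sum_s k_s^2+r\sum_s k_sk_{s-1})$ queries suffice.*

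**Proof** Obtain $z$, $w$, the levels, and $e_1$ as in Algorithm 1, using $2n-3$ queries. For the following two observations only, root $T$ at the cell of $z$, and write $h$ for depth in $T$.

First, $w$ has eccentricity $d$. Take vertices $a,b$ at distance $d$, and let $t$ be the lowest common ancestor of their cells. The path from the root to $w$ cannot continue below $t$ towards both $a$ and $b$. Say it does not continue towards $b$. Then
$$2d(w,b)\ge h(w)+h(b)-2h(t)\ge h(a)+h(b)-2h(t)=2d.$$

Second, the parent cell of $e_1$ in this rooting is $C=\{v\in e_1:d(z,v)<d(z,w)\}$, which the learner knows. All other vertices of $e_1$ are private by Lemma 1. Hence every other edge that meets $e_1$ does so in $C$.

Now return to the root $w$. Every thrust of level $s\ge2$ has $q$ vertices, so there are $k_s$ edges of level $s$. Consequently $\sum_s k_s=m$ and $n=mq+c$.

For each $s=2,\dots,d$, the learner repeatedly picks a vertex $x$ of level $s$ not yet assigned to a thrust. It finds the edge $f$ with $x\in\hat f$ by Lemma 2(a), as follows.

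- If $i\ge2$ thrusts of level $s$ remain, it finds $\hat f$ by querying $x$ against all but one of the other $iq-1$ unassigned vertices of that level. The last vertex is decided by $|\hat f|=q$. If $i=1$, no query is needed.
- If $s\ge3$, it finds $f\setminus\hat f$ by querying $x$ against the $qk_{s-1}$ vertices of level $s-1$. If $s=2$, then $f\setminus\hat f=C$.

The total number of queries is at most
$$2(mq+c)-3+\sum_{s=1}^d\sum_{i=2}^{k_s}(iq-2)+q\sum_{s=3}^dk_sk_{s-1}.$$
The double sum equals $\frac q2\sum_sk_s^2+m(\frac q2-2)-d(q-2)$, so this total is the stated bound minus $qk_2$. ■

## 5. Learning hypertrees of large diameter

Algorithm 1 discovers $P(v)$ one edge at a time. By (2), however, a single query determines the full length $j$ of the common prefix of $P(x)$ and $P(v)$. Exploiting this gives the offline upper bound of Fallat et al. (2025, 2026).

We follow Bastide and Groenland (2025) in proceeding level by level and trying larger branches first. In place of their separators, we follow heaviest children, in the manner of the heavy paths of Sleator and Tarjan (1983).

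**Theorem 5** *Any hypertree of diameter at least 3 can be learned with at most*
$$(\Delta-1)\,n\log_\Delta m+(2\Delta+3)\,n\ \in\ O(n\Delta\log_\Delta m)$$
*adaptive SP queries.*

**Proof** Note that $m>\Delta\ge2$. Obtain the levels and $e_1$ as in Algorithm 1. Suppose the edges of level at most $k$ are known, along with their child relation. We find the edges of level $k+1$ in two phases.

In phase 1, the learner determines the $k$-th edge of $P(v)$ for each vertex $v$ of level $k+1$. Define the *weight* of a known edge as the number of level-$k$ edges equal to it or descending from it. Rank the positive-weight children of each edge as $1,2,\dots$, heaviest first. Each level-$k$ edge is then described by the sequence of ranks along its path from $e_1$, where $e_1$ has rank 1.

Let $(a_1,\dots,a_k)$ describe the edge sought. A child of rank $a$ has at most $1/a$ of its parent's weight, so $a_1\cdots a_k\le m$.

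The learner starts with the guess $g=(1,\dots,1)$ and queries $v$ against a vertex in the thrust of the guessed edge. By (2), the answer reveals the length $j$ of the common prefix of $g$ and $(a_1,\dots,a_k)$. If $j=k$, the learner stops. Otherwise it increases $g_{j+1}$ by one and repeats.

By induction, every guess has the form $(a_1,\dots,a_{t-1},b,1,\dots,1)$ with $b\le a_t$, and hence describes an existing edge. Each wrong guess raises the sum of the entries of $g$ by one. The number of queries spent on $v$ is therefore
$$1+\sum_{t=1}^k(a_t-1)\le1+(\Delta-1)\sum_{t=1}^k\log_\Delta a_t\le1+(\Delta-1)\log_\Delta m.$$
Here we used $a-1\le(\Delta-1)\log_\Delta a$ for $1\le a\le\Delta$. This holds because the right side is concave and the two sides agree at both endpoints.

In phase 2, the learner knows, for each edge $e$ of level $k$, the union $R_e$ of the thrusts of its children. It repeatedly picks $x\in R_e$ outside the children found so far and queries $x$ against $\hat e\cup R_e$. This set contains every child of $e$, so Lemma 2(a) yields a new child each time. The cost is at most $\Delta|\hat e\cup R_e|$ queries.

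Over the whole run, a vertex lies in at most two of the sets $\hat e\cup R_e$, so phase 2 costs at most $2\Delta n$ queries in total. Adding the cost of phase 1 and the initial $2n-3$ queries gives the bound. ■

## 6. Conclusions

The $O(nd)$ bound for binary hypertrees follows from a private root, two distance tests, and a double count. The argument is the same for every edge degree and for edges and intersections of any size. It uses the assumption $d\ge3$ only to find the root.

The same tests give the known bound for uniform hypertrees, and ordering children by weight gives the optimal offline bound. Our learners need the entire vertex set at the outset in order to compute levels. They therefore do not replace the online algorithm of Fallat et al. (2025, 2026), and we have not revisited any lower bounds.
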